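# A Short Proof That Accuracy-Based Fitness Ranks Rules Correctly in Learning Classifier Systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The XCS classifier system selects rules by a fitness that it learns online, so competing rules differ in their initial values and in their amount of training. Sugawara and Nakata showed that, in an expected-value model with absolute accuracy, the better of two rules nevertheless has the higher fitness after finitely many updates. Moreover, the order is permanent from the first time at which the worst cases separate. This paper gives a short, self-contained proof of the full result. One update maps the set of admissible initial states into itself, so the range of possible fitness values can only shrink. This observation replaces the computation of worst-case trajectories and all the monotonicity arguments, and it treats accurate and inaccurate rules together. We also give a lower bound on the necessary number of updates, which nearly matches the values previously computed for low-quality rules.

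**INDEX TERMS** Accuracy-based fitness, invariant set, learning classifier system, XCS.

## I. INTRODUCTION

Learning classifier systems evolve populations of condition-action rules. In XCS [1], each rule estimates its reward and the error of that estimate, and its fitness tracks a decreasing function of the error. The genetic algorithm compares rules that have inherited different initial values and have been trained different numbers of times. It is therefore not evident that fitness orders them by quality.

The earlier work relevant to this question falls into three groups (see [2] for a survey of XCS theory).

- **Prediction error.** Butz, Goldberg, and Tharakunnel [3] related the limiting error of a rule to its classification accuracy. The learning optimality theory of Nakata and Browne [4] describes the error at finite times. It also derives a learning rate and an error tolerance that separate accurate from inaccurate rules.
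- **Fitness.** Building on [4], Sugawara and Nakata [5, Theorems 2 and 3] established the correct ordering of fitness after finitely many updates. They identify extremal initial values, write four worst-case fitness curves as explicit sums, and study the monotonicity and limit of each. This is the closest work, and we know of no other proof of their result.
- **Dynamical viewpoint.** Razeghi-Jahromi, Nazmi, and Homaifar [6] studied the stability of a modified XCS update as a discrete-time dynamical system. Outside XCS, it is standard that the successive images of a positively invariant set are nested (see [7] for background). Monotone minima and maxima also drive the classical convergence proof for regular Markov chains [8].

Our goal is a simpler proof of the result of [5], with the same threshold time and with independent update counts for the two rules. The statement belongs to [5], the error model to [4], and the nesting principle is classical. Our contribution is to apply this principle to prediction, error, and fitness jointly, after which no worst case has to be found. The proof invokes no result from these references.

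Section II defines the model. Section III contains the proof. Section IV compares it with the original one and bounds the threshold time from below. Section V concludes.

## II. XCS AND ITS THEORETICAL SETTING

### A. XCS FRAMEWORK

#### 1) RULE FORMAT

We consider classification with reward $R=1000$ for a correct class and $0$ otherwise. A rule has a true classification accuracy $\phi\in[0,1]$. Its *state* after $n$ updates consists of a prediction $p_n$, a prediction error $\epsilon_n$, and a fitness $F_n$. The state at $n=0$ is written $(p_I,\epsilon_I,F_I)$.

#### 2) MECHANISM

Fix a learning rate $\beta\in(0,1)$ and put $q=1-\beta$. Fix also $\alpha\in(0,1]$, $\nu>0$, and an error tolerance $\tau>0$ (denoted $\epsilon_0$ in [5]). The absolute accuracy is

$$
\kappa(x)=\begin{cases}1 & \text{if } x<\tau,\\ \alpha\,(x/\tau)^{-\nu} & \text{otherwise.}\end{cases}\tag{1}
$$

This function is nonincreasing, and it is strictly decreasing for $x\ge\tau$.

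On receiving a reward $r$, XCS moves the prediction toward $r$ and the error toward $|r-p_{n-1}|$. The model of [4], [5] replaces these two targets by their expectations, and [5] moves the fitness toward the absolute accuracy:

$$p_n=q\,p_{n-1}+\beta R\phi,\tag{2}$$

$$\epsilon_n=q\,\epsilon_{n-1}+\beta\big[\phi(R-p_{n-1})+(1-\phi)p_{n-1}\big],\tag{3}$$

$$F_n=q\,F_{n-1}+\beta\,\kappa(\epsilon_n).\tag{4}$$

### B. THEORETICAL SETTING

#### 1) DEFINITION

Given $\phi'_{\max}\in[0.5,1)$, a rule is *accurate* if $\phi\in\Phi^*=\{0,1\}$ and *inaccurate* if $\phi\in\Phi'=[1-\phi'_{\max},\phi'_{\max}]$. The *theoretical setting* chooses $\beta$ and $\tau$ so that

$$
\tau=\max\epsilon_{\theta_{sub}}(\Phi^*)=\min\epsilon_{\theta_{sub}}(\Phi').\tag{5}
$$

The extrema are taken over $\phi$ in the indicated set and over $p_I,\epsilon_I\in[0,R]$. The positive integer $\theta_{sub}$ is determined by $\phi'_{\max}$ in [5], but its value plays no role here.

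#### 2) DERIVATION

Put

$$\epsilon_\infty(\phi)=2R\phi(1-\phi)=R/2-2R(\phi-0.5)^2.\tag{6}$$

By (2), $p_n-R\phi=q^n(p_I-R\phi)$. The bracket in (3) equals $\epsilon_\infty(\phi)+(1-2\phi)(p_{n-1}-R\phi)$. Induction on $n$ therefore gives the error formula of [4]:

$$
\epsilon_n-\epsilon_\infty(\phi)=q^n\big(\epsilon_I-\epsilon_\infty(\phi)\big)+n\beta q^{n-1}(1-2\phi)(p_I-R\phi).\tag{7}
$$

For $p_I,\epsilon_I\in[0,R]$, the right side is at most $R(q^n+n\beta q^{n-1})$ in absolute value. Hence $\epsilon_n\to\epsilon_\infty(\phi)$, uniformly in $\phi$ and in the initial values.

## III. ANALYSIS

### A. PREPARATION

#### 1) ASSUMPTIONS

The assumptions are those of [5].

1) Prediction and error follow the expected-value updates (2) and (3), with $p_I,\epsilon_I\in[0,R]$.
2) Fitness follows (4), which uses absolute rather than relative accuracy.
3) The initial fitness lies in $[\kappa(R),1]$.

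Thus the admissible initial states form the box

$$B=[0,R]\times[0,R]\times[\kappa(R),1].$$

#### 2) BASIC INSIGHT

For a nonempty set $\Phi\subseteq[0,1]$, let $L_n(\Phi)$ and $U_n(\Phi)$ be the infimum and supremum of $F_n$ over all $\phi\in\Phi$ and all initial states in $B$. These are the quantities denoted $\min F_n(\Phi)$ and $\max F_n(\Phi)$ in [5].

**Lemma 1:** *The sequences $L_n(\Phi)$ and $U_n(\Phi)$ lie in $[0,1]$. The first is nondecreasing and the second is nonincreasing.*

**Proof:** From a state in $B$, each of (2), (3), and (4) in turn forms a convex combination of two numbers in the corresponding interval of $B$. So an update maps $B$ into itself. We may therefore regard the state after the first update as a new initial state. Every fitness value attainable in $n+1$ updates is then attainable in $n$ updates with the same $\phi$. $\square$

#### 3) GOAL

For nonempty sets $\Phi_1,\Phi_2\subseteq[0,1]$, let $\theta_F$ be the *first* update time $n$ at which $L_n(\Phi_1)>U_n(\Phi_2)$. We say that $\Phi_1$ is *superior* to $\Phi_2$ if this time exists and

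$$
L_{n_1}(\Phi_1)>U_{n_2}(\Phi_2)\qquad\text{for all } n_1,n_2\ge\theta_F.\tag{8}
$$

Then every rule from $\Phi_1$ has a higher fitness than every rule from $\Phi_2$ once each has been updated at least $\theta_F$ times, whatever their initial states.

The result of [5] is that, under the theoretical setting, $\Phi^*$ is superior to $\Phi'$, and the better of two inaccurate rules is superior to the worse.

### B. DERIVATION

Both assertions are instances of one statement, which holds for every $\beta\in(0,1)$.

**Theorem 1:** *The set $\Phi_1$ is superior to $\Phi_2$ whenever*

$$
\max\Big\{\tau,\ \sup_{\phi\in\Phi_1}\epsilon_\infty(\phi)\Big\}<\inf_{\phi\in\Phi_2}\epsilon_\infty(\phi).\tag{9}
$$

**Proof:** Write $L_n=L_n(\Phi_1)$ and $U_n=U_n(\Phi_2)$. Choose $a<b$ strictly between the two sides of (9). Both exceed $\tau$, so $\kappa(a)>\kappa(b)$.

By the uniform convergence in (7), for all large $n$ every rule from $\Phi_1$ has $\epsilon_n\le a$ and every rule from $\Phi_2$ has $\epsilon_n\ge b$. Since $\kappa$ is nonincreasing, (4) gives, for these $n$,

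$$
L_n\ge qL_{n-1}+\beta\kappa(a),\qquad U_n\le qU_{n-1}+\beta\kappa(b).
$$

Both sequences converge by Lemma 1. Taking limits and using $1-q=\beta$, we obtain

$$\lim L_n\ge\kappa(a)>\kappa(b)\ge\lim U_n.$$

Hence $\theta_F$ exists. For $n_1,n_2\ge\theta_F$, Lemma 1 gives $L_{n_1}\ge L_{\theta_F}>U_{\theta_F}\ge U_{n_2}$. $\square$

It remains to locate $\tau$ under the theoretical setting. The minimum in (5) is at most the error of the single rule with $\phi=\phi'_{\max}$, $p_I=R\phi$, and $\epsilon_I=0$. By (7) and (6),

$$
\tau\le(1-q^{\theta_{sub}})\,\epsilon_\infty(\phi'_{\max})<\epsilon_\infty(\phi'_{\max})=\min_{\phi\in\Phi'}\epsilon_\infty(\phi).\tag{10}
$$

The two theorems of [5] now follow, and we keep their original numbers.

#### 1) ACCURATE RULES VERSUS INACCURATE RULES

**Theorem 2:** *Under the theoretical setting, $\Phi^*$ is superior to $\Phi'$.*

**Proof:** The function $\epsilon_\infty$ vanishes on $\Phi^*$, so (10) gives (9). $\square$

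#### 2) COMPARISON AMONG INACCURATE RULES

**Theorem 3:** *Under the theoretical setting, let $\phi_2\in\Phi'$ and $\phi_1\in[0,1]$ satisfy $|\phi_1-0.5|>|\phi_2-0.5|$. Then $\{\phi_1\}$ is superior to $\{\phi_2\}$.*

**Proof:** We have $\epsilon_\infty(\phi_1)<\epsilon_\infty(\phi_2)$ by (6) and $\tau<\epsilon_\infty(\phi_2)$ by (10). Thus (9) holds. $\square$

The case stated in [5] is $0.5\le\phi_2<\phi_1\le\phi'_{\max}$. This completes the proof of the main result.

### C. ILLUSTRATION

Geometrically, the intervals $[L_n(\Phi),U_n(\Phi)]$ are nested. Once an interval for $\Phi_1$ lies above one for $\Phi_2$, all later intervals of the first family lie above all later intervals of the second. This is why unequal update counts cause no difficulty.

In Case 1 of [5], $\phi'_{\max}=0.9$, $\theta_{sub}=9$, $\beta\approx0.319347$, and $\tau\approx163.763$. For accurate versus inaccurate rules, (9) reads $\max\{\tau,0\}<180$. For $\phi_1=0.9$ and $\phi_2=0.7$, it reads $\max\{\tau,180\}<420$.

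## IV. DISCUSSION

Table 1 shows what becomes of each step of the original argument.

**TABLE 1.** Comparison of the two proofs. Numbers in the left column refer to [5].

| Step in [5] | Present proof |
|---|---|
| Extremal initial values and symmetry in $\phi$ (Lemmas 1 and 2) | Not needed |
| Separation of errors at $\theta_{sub}$, with monotonicity cited from [4] (Theorem 1) | One test rule |
| Transfer of monotonicity from accuracy to fitness (Lemmas 3 and 4) | Invariance of $B$ |
| Four worst-case fitness sums, (36), (39), (43), and (44) | Not needed |
| Limits found by substituting the converged error into the sums, (40) and (45) | Two one-step inequalities |
| Separate derivations of Theorems 2 and 3 | One argument |

The jump of $\kappa$ at $\tau$ requires no case distinction, because only the monotonicity of $\kappa$ is used. Assumption 3 can also be relaxed. The box $[0,R]^2\times[0,1]$ is invariant too, so the proof applies to any $F_I\in[0,1]$, with $\theta_F$ defined for that box.

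Sugawara and Nakata further observed numerically that $\theta_F$ is large for pairs of low-quality rules. Test rules like the one used in (10) give a rigorous bound in this direction.

**Proposition 1:** *In Theorem 3, put $\Delta=\kappa(\epsilon_\infty(\phi_1))-\kappa(\epsilon_\infty(\phi_2))>0$. Then*

$$
\theta_F>\frac{\ln\big(1+(1-\kappa(R))/\Delta\big)}{\ln(1/q)}.\tag{11}
$$

**Proof:** Start rule $j\in\{1,2\}$ at $p_I=R\phi_j$ and $\epsilon_I=\epsilon_\infty(\phi_j)$. Its error is constant by (7), so

$$F_n=q^nF_I+(1-q^n)\,\kappa(\epsilon_\infty(\phi_j)).$$

Take $F_I=\kappa(R)$ for rule 1 and $F_I=1$ for rule 2. At $n=\theta_F$, rule 1 has the higher fitness, which means $(1-q^n)\Delta>q^n(1-\kappa(R))$. Rearranging gives (11). $\square$

By (10), on $\Phi'$ the function $\kappa(\epsilon_\infty(\phi))$ is a positive multiple of $\exp(-\nu\ln\phi-\nu\ln(1-\phi))$, which is strictly convex. Hence, when a pair $0.5\le\phi_2<\phi_1\le\phi'_{\max}$ with fixed difference moves toward $0.5$, the gap $\Delta$ decreases and the bound (11) increases.

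For $\phi_1=0.55$, $\phi_2=0.5$, $\alpha=0.1$, and $\nu=5$, the three parameter settings in [5, Table 1] give $\theta_F\ge29$, $361$, and $3880$. The values reported there are $31$, $361$, and $3881$.

## V. CONCLUSION

We reproved the fitness-ordering theorem of Sugawara and Nakata from two facts: updates preserve the box of admissible states, and prediction errors converge uniformly. The proof retains arbitrary initial values, independent update counts, and permanence from the first separation time. It uses the theoretical setting only through the inequality $\tau<\epsilon_\infty(\phi'_{\max})$, so the conclusion holds for every $\beta\in(0,1)$ whenever the tolerance satisfies this inequality.

Like the original theorem, the result concerns the expected-value model with absolute accuracy. Sampled rewards and fitness sharing are outside its scope and are natural subjects for further work.
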